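\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}

\title{First-Order Tight Bounds for the Ergodic Capacity Region of MIMO Jacobi Fading Networks with Ordered Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless optical fiber with $m$ strongly coupled modes is modeled by a Haar-distributed unitary matrix. We study such a fiber when it is shared by $K$ transmitters and $L$ receivers that do not cooperate. Each message is held by one transmitter and requested by any set of receivers. The fading is independent over time and known only at the receivers. We assume that the receivers are ordered: one with more modes collects at least as much total signal-to-noise ratio (SNR). This is automatic when the noise levels are equal. We give a single-letter region that matches the ergodic capacity region to within $O(L^2(1+\rho)m^{11/12}\ln m)$ nats of total rate, for every $K$, where $\rho$ bounds the average SNR per mode. Hence, for fixed $L$ and $\rho$, Gaussian superposition coding with $L$ layers is optimal to first order in $m$. This covers the fully connected Jacobi interference channel with equal noise levels and any fixed number of links. The result extends to Rayleigh fading with many antennas, under the same ordering.
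\end{abstract}

\begin{IEEEkeywords}
Ergodic capacity region, interference channel, space-division multiplexing, Jacobi fading, superposition coding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{pace}-division multiplexing raises the throughput of an optical fiber by using many cores or modes at once. When coupling is strong and losses are negligible, the transfer matrix is modeled as a Haar unitary matrix \cite{Winzer,DFS}. A link that addresses only some of the modes sees a corner of this matrix, which is the multiple-input multiple-output (MIMO) Jacobi channel. Its ergodic capacity was computed in \cite{DFS}, and Nafkha and Bonnefoi \cite{NB} bounded it in closed form. Outage and finite blocklength were treated in \cite{Aris,Zhang}. In these works the remaining modes are dark. If they carry other links, crosstalk becomes interference, and the throughput of the fiber is described by the capacity region of an interference network.

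Such regions are rarely known. For two users without fading, the Gaussian Han--Kobayashi scheme \cite{HK} is within one bit of capacity \cite{ETW}, but a recent preprint shows that it is not always optimal \cite{Counter}. For degraded receivers, the sum capacity and the corner points were found in \cite{Sato,PW}. With fading known only at the receivers, the degrees of freedom are known for two MIMO users \cite{ZG} and for some classes with more users \cite{VV}. The two-user single-antenna Rayleigh region is known to within $1.83$ bits \cite{SKD}. At a fixed SNR, however, a constant gap per dimension is of the same order as the capacity. To our knowledge, the capacity region per dimension has not been determined for three or more mutually interfering Jacobi or Rayleigh links with unequal receivers.

This paper makes two contributions. (\textbf{i}) We prove upper and lower bounds on the mutual information of the Jacobi channel that agree to first order in the number of modes, for an \emph{arbitrary} power-limited code of \emph{arbitrary} length. (\textbf{ii}) We use them to determine, to first order, the whole ergodic capacity region of a shared fiber with any number of transmitters and any fixed number of ordered receivers (Theorem~\ref{Tmain}).

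For inputs with independent entries, the expression in (i) corresponds to the replica formula of \cite{TUK,TCVS}; see \cite{RP,LFSW} for proofs with Gaussian matrices or at high temperature. Our upper bound is a Gaussian analogue of Samorodnitsky's comparison of noise with erasures \cite{Sam}, and uses the inequality behind Costa's concavity theorem \cite{Costa}. Our lower bound follows the idea of adaptive interpolation \cite{BM}, with a random path in each channel use. We also use the crossing property of the minimum mean-square error (MMSE) \cite{GWSV,Bustin} and a lattice argument of Topkis \cite{Topkis}.

Section~\ref{sec:model} defines the network and the rate region. Section~\ref{sec:MI} bounds the mutual information, and Section~\ref{sec:region} bounds the capacity region. Section~\ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:model}
Rates are in nats, $\Ent$ and $\mathsf h$ denote discrete and differential entropy, and vectors are compared coordinatewise. The letter $\kappa$ denotes an absolute constant that may change from line to line. We write
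\[
\Delta_m=m^{11/12}\ln m,\qquad D(\alpha\|s)=\alpha\ln\frac{\alpha}{s}+(1-\alpha)\ln\frac{1-\alpha}{1-s}.
\]

Transmitter $j\in\{1,\dots,K\}$ excites its own $t_j\ge1$ modes, where $\sum_jt_j\le m$. Each of its codewords of length $n$ has energy at most $nt_j\rho_j$, and $\sum_jt_j\rho_j\le m\rho$. Let $\x_i\in\mathbb C^m$ collect all symbols sent at time $i$, with zeros in the unused modes. Receiver $k\in\{1,\dots,L\}$ observes
\begin{equation}
\y_{k,i}=\sqrt{\gamma_k}\,\mathbf H_{k,i}\x_i+\z_{k,i},\qquad i=1,\dots,n.
\label{model}
\end{equation}
Here $\mathbf H_{k,i}$ consists of $r_k$ fixed rows of $\T_i$, the $\T_i$ are independent $m\times m$ Haar unitary matrices, and the noise is standard complex Gaussian. The factor $\gamma_k\in(0,1]$ allows for unequal noise levels. Each receiver knows its own matrices, and the transmitters know only their law. We assume that the receivers are \emph{ordered}:
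\begin{equation}
m>r_1\ge\dots\ge r_L\ge1,\qquad \gamma_1r_1\ge\dots\ge\gamma_Lr_L .
\label{order}
\end{equation}
After relabeling, the ordering holds whenever all $\gamma_k$ are equal or all $r_k$ are equal.

Transmitter $j$ holds messages $W_j=(W_{j1},\dots,W_{jL})$. All messages are independent and uniform. The message $W_{jk}$ has rate $R_{jk}$, and must be decoded by receiver $k$ and by a prescribed subset of the receivers $1,\dots,k-1$. Our bounds hold for all choices of these subsets. They therefore cover every message set, once messages with the same transmitter and the same last receiver are merged. The ergodic capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error as $n\to\infty$, at fixed $m$.

Put $\alpha_k=r_k/m$, $u_k=\gamma_k\alpha_k$ and $\psi_k(s)=mD(\alpha_k\|s/\gamma_k)$. For $\p\in[0,\infty)^K$, define
\begin{equation}
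c_k(\p)=\min_{0<s<\gamma_k}\Big[\sum_jt_j\ln(1+p_js)+\psi_k(s)\Big].
\label{ck}
\end{equation}
The stationarity equation is
\begin{equation}
\sum_jt_j\frac{p_js}{1+p_js}=-s\psi_k'(s)=m\,\frac{u_k-s}{u_k/\alpha_k-s}.
\label{stat}
\end{equation}
Its left side is nondecreasing in $s$ and its right side is decreasing. So it has a unique root $\sigma_k(\p)\in(0,u_k]$, which is nonincreasing in $\p$. For $s\le u_k$, the right side is nondecreasing in $u_k$ and in $\alpha_k$. Thus \eqref{order} and the envelope theorem give
\begin{equation}
\psi_{k+1}'\ge\psi_k'\ \text{ on }(0,u_{k+1}],\qquad
\sigma_{k+1}\le\sigma_k,\qquad
\frac{\partial c_k}{\partial p_j}=\frac{t_j\sigma_k}{1+p_j\sigma_k}.
\label{mono}
\end{equation}

A \emph{power schedule} is a random chain $\mathbf 0=\p^0\le\p^1\le\dots\le\p^L$ that takes finitely many values and satisfies $\E p_j^L\le\rho_j$. For $S\subseteq\{1,\dots,K\}$, let $\p^{k,S}$ equal $\p^k$ on $S$ and $\p^{k-1}$ elsewhere. Let $\mathcal R$ be the closure of the set of $(R_{jk})\ge0$ for which there are a power schedule and layer rates $R'_{jk}\ge0$ with
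\begin{align}
\sum_{j\in S}R'_{jk}&\le\E\big[c_k(\p^{k,S})-c_k(\p^{k-1})\big]&&\text{for all }k,S,\label{R1}\\
\sum_{l\ge k}R_{jl}&\le\sum_{l\ge k}R'_{jl}&&\text{for all }j,k.\label{R2}
\end{align}
Condition \eqref{R2} says exactly that each $W_{jk}$ can be split among the layers $l\ge k$ of transmitter $j$. To find such a splitting, place the messages in the order $k=L,\dots,1$.

\section{Tight bounds on the mutual information}\label{sec:MI}
This section concerns one receiver with $\gamma=1$ and $r=\alpha m$ modes, where $1\le r<m$. The input $\x=(\x_1,\dots,\x_n)$ is any random vector with finite moments of all orders and $\E\|\x\|^2\le nm\rho$. We compare
\[
J(\x)=I\big(\x;(\mathbf H_i\x_i+\z_i)_{i\le n}\,\big|\,\T_1,\dots,\T_n\big)
\]
with the information carried by the unfaded output $\y(\s)=(\sqrt{s_i}\,\x_i+\z_i)_{i\le n}$.

We need a known expansion. The information $I(\x;\mathbf A\x+\z)$ is a function $\mathsf I(\mathbf S)$ of $\mathbf S=\mathbf A^\dag\mathbf A$. Let $\mathbf e$ be the error of the posterior mean, and let $\Phi$ and $\Psi$ be the posterior expectations of $\mathbf e\mathbf e^\dag$ and $\mathbf e\mathbf e^{\mathsf T}$. For positive definite $\mathbf S$ and Hermitian $\mathbf B$,
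\begin{equation}
\mathsf I(\mathbf S+\mathbf B)=\mathsf I(\mathbf S)+\E\tr(\Phi\mathbf B)
-\tfrac12\E\big[\tr(\Phi\mathbf B\Phi\mathbf B)+\tr(\Psi\bar{\mathbf B}\Psi^\dag\mathbf B)\big]+o(\|\mathbf B\|^2).
\label{hess}
\end{equation}
The coefficients extend continuously to singular $\mathbf S$. This is the gradient and Hessian formula of \cite{PP,RPD}, applied to the real and imaginary parts.

\begin{lem}\label{Lcross}
Let the blocks $\x_i$ have dimension $t$, let $V$ be side information, and put $f(\s)=I(\x;\y(\s)|V)$. Define $p_i(\s)$ by $\partial_if=tp_i/(1+p_is_i)$.
\begin{enumerate}
\item[(a)] The function $f$ is submodular. Each $p_i$ is nonincreasing in $\s$, and $0\le p_i\le\E\|\x_i\|^2/t$.
\item[(b)] If $\s\ge\s^0$ or $\s\le\s^0$, and $p_i=p_i(\s^0)$, then
\[
f(\s)-t\sum_i\ln(1+p_is_i)\le f(\s^0)-t\sum_i\ln(1+p_is_i^0).
\]
\item[(c)] If $t=1$ and $v\ge0$, then $f(\s)-\ln(1+vs_i)$ is concave in $s_i/(1+vs_i)$ when the other coordinates are fixed.
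\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{Lcross}]
By \eqref{hess}, $M_i=\partial_if$ is the MMSE of $\x_i$. In terms of $t\times t$ blocks,
\[
\partial_lM_i=-\E\big(\|\Phi_{il}\|_F^2+\|\Psi_{il}\|_F^2\big)\le0,\qquad \partial_iM_i\le-M_i^2/t .
\]
If $\x_i$ is a function of $V$, then $p_i=0$. Otherwise $M_i>0$, and $1/p_i=t/M_i-s_i$ is nondecreasing in every coordinate. This proves (a).

The $i$th partial derivative of the left side in (b) has the sign of $p_i(\s)-p_i(\s^0)$. Integration along the segment from $\s^0$ to $\s$ proves (b).

The derivative in (c) is $(1+vs_i)^2M_i-v(1+vs_i)$. Its derivative in $s_i$ is at most $-((1+vs_i)M_i-v)^2\le0$.
\end{proof}

\subsection{Upper bound}
As in \cite{NB}, the upper bound comes from Jensen's inequality. We apply it in the variable of Lemma~\ref{Lcross}(c).

\begin{thm}\label{Tupper}
For every input as above and every $\s\in(0,1)^n$,
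\begin{equation}
J(\x)\le I(\x;\y(\s))+m\sum_iD(\alpha\|s_i)+\tfrac14n\sqrt m\,\ln(1+\rho).
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{Tupper}]
Lowering a coordinate $s_i>\alpha$ to $\alpha$ decreases the right side, so assume $s_i\le\alpha$. Put $v_i=(\alpha-s_i)/(s_i(1-\alpha))$. Then
\[
\frac{s_i}{1+v_is_i}=\frac{\alpha}{1+v_i},\qquad \alpha\ln(1+v_i)-\ln(1+v_is_i)=D(\alpha\|s_i).
\]
Fix the $\T_i$. Observe each of the $nm$ coordinates of $(\T_i\x_i)_i$ at SNR $1$ with probability $\alpha$, and at SNR $0$ otherwise, independently. Apply Lemma~\ref{Lcross}(c) and Jensen's inequality to one coordinate at a time. Since the rotations do not change $I(\x;\y(\s))$, the mean information of this observation is at most $I(\x;\y(\s))+m\sum_iD(\alpha\|s_i)$.

Now average over the $\T_i$. The observation is equivalent to the use of the first $N_i$ rows of $\T_i$, where $N_i$ is binomial with mean $r$. Each further row adds at most $\ln(1+\E\|\x_i\|^2/m)$ to the information, and $\E(r-N_i)^+\le\sqrt m/4$. Summing over $i$ and using the concavity of the logarithm gives the result.
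\end{proof}

\subsection{Lower bound}
Theorem~\ref{Tupper} is tight for every input, provided that $\s$ may depend on the input.

\begin{thm}\label{Tlower}
For every input as above, there is a random vector $\s\in\{1/m,\dots,r/m\}^n$, jointly distributed with $\x$, such that
\begin{equation}
J(\x)\ge I(\x;\y(\s)\,|\,\s)+m\,\E\sum_iD(\alpha\|s_i)-\kappa n(1+\rho)\Delta_m .
\end{equation}
Here the noise in $\y(\s)$ is independent of $(\x,\s)$.
\end{thm}

The proof passes through the two-level channels
\begin{equation}
\y_i=\mathbf A_i\T_i\x_i+\z_i,\qquad \mathbf A_i=\operatorname{diag}\big(\sqrt{b_i}\,\mathbf I_r,\sqrt{a_i}\,\mathbf I_{m-r}\big),\qquad 0\le a_i<b_i\le1 .
\label{two}
\end{equation}
Write $\theta=(a_i,b_i)_{i\le n}$ and $\tau_i=b_i-a_i$. Let $\varphi_i$ and $\chi_i$ be the posterior variances of the coordinates of $\T_i\x_i$, given all outputs and matrices, averaged over the first $r$ and the last $m-r$ coordinates respectively. Unitary invariance relates these two random variables.

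\begin{lem}\label{Lrot}
If $\|\x_i\|^2\le m\Lambda$ almost surely, then
\[
\E\big[\chi_i-(1+\tau_i\chi_i)\varphi_i\big]\le\frac{2\Lambda}{(1-\alpha)\sqrt r}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{Lrot}]
By conditioning on the other channel uses, we may take $n=1$. By continuity, we may take $a>0$. Let $\Phi$ and $\Psi$ refer to $\T\x$. The mean information does not change when $\mathbf A^2$ is conjugated by a fixed unitary matrix. Take $\mu\le r<\nu$ and $|\zeta|=1$. A rotation in the $(\mu,\nu)$ plane turns $\mathbf A^2$ into
\[
\mathbf A^2+\tau\sin\epsilon\cos\epsilon\,(\zeta\mathbf E_{\mu\nu}+\bar\zeta\mathbf E_{\nu\mu})-\tau\sin^2\!\epsilon\,(\mathbf E_{\mu\mu}-\mathbf E_{\nu\nu}),
\]
where the $\mathbf E_{\mu\nu}$ are matrix units. The mean coefficient of $\epsilon^2$ in \eqref{hess} must vanish. Averaging over $\zeta\in\{1,\sqrt{-1}\}$ removes the terms in $\zeta^2$ and $\bar\zeta^2$, and leaves
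\begin{equation}
\E\big[\Phi_{\nu\nu}-\Phi_{\mu\mu}-\tau\Phi_{\mu\mu}\Phi_{\nu\nu}\big]=\tau\,\E|\Psi_{\mu\nu}|^2 .
\label{SD}
\end{equation}

Let $M=(m-r)\E\chi$. By \eqref{hess}, $\sum_{\mu\le r<\nu}\E|\Psi_{\mu\nu}|^2\le-\partial_bM$. Divide the first $r$ outputs by $\sqrt b$, so that $b$ enters only through their noise $\z'/\sqrt b$. Let $Q\in[0,4m\Lambda]$ be the squared error, on the last $m-r$ coordinates, of the estimator that is optimal at $b$. At any other level $b'$, the risk of this estimator is at least $M(b')$, with equality at $b'=b$. The two derivatives at $b$ therefore agree. Differentiating the noise density gives
\[
-b\,\partial_bM=\operatorname{Cov}(Q,\|\z'\|^2)\le2m\Lambda\sqrt r .
\]
Average \eqref{SD} over the $r(m-r)$ pairs and use $\tau\le b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlower}]
Put $\Lambda=m^{1/12}$, $h=\Lambda^{-3}$ and $N=\lceil\Lambda^4\rceil$. Adding the missing rows as in the proof of Theorem~\ref{Tupper} gives
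\[
J(\x)\ge I(\x;\y(\mathbf 1))-n(m-r)\ln(1+\rho).
\]
So the choice $s_i=\alpha$ works if $1-\alpha<1/\Lambda$, or if $m$ is below an absolute constant. We may thus assume that $1-\alpha\ge1/\Lambda$ and $3h\Lambda\le1/2$.

\emph{Step 1: Truncation.} Let $G_0$ be the set of times $i$ with $\|\x_i\|^2>m\Lambda$, and obtain $\x^\circ$ by setting these blocks to zero. Revealing $G_0$ and discarding the corresponding outputs gives $J(\x)\ge J(\x^\circ|G_0)$.

\emph{Step 2: A random path.} Start from $(a_i,b_i)=(0,1)$ and perform $N$ rounds. In each round, send $\x^\circ$ through the current channel \eqref{two}, with fresh matrices and noise. Compute $\chi_i$, taking as prior the law of $\x^\circ$ given the current history. Round $\chi_i$ up to a multiple $\hat\chi_i$ of $1/m$, and append $(\hat\chi_i)_i$ to the history. The history starts as $G_0$ and is called $G_q$ after $q$ rounds. Since $(1-\alpha)\chi_i\le\Lambda$, each $\hat\chi_i$ takes at most $m^2$ values.

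Call time $i$ \emph{active} if $\tau_i>1/\Lambda$. For an active time, omitting its index, set
\begin{equation}
w=1+\tau\hat\chi,\qquad a'=a+\frac{h\alpha}{w},\qquad b'=b-h(1-\alpha)w,\qquad
\ell=h\alpha(1-\alpha)\frac{(w-1)^2}{\tau w}.
\label{update}
\end{equation}
For an inactive time, keep $(a,b)$ and set $\ell=0$. An active update satisfies
\begin{equation}
h/\Lambda\le\tau-\tau'\le h\big(1+\tau(\Lambda+1)\big)\le3h\Lambda\tau .
\label{speed}
\end{equation}
Hence $1/(2\Lambda)\le\tau_i\le1/\Lambda$ for all $i$ after $N$ rounds.

Let $I_q$ be the information about $\x^\circ$ in a fresh use of the channel obtained after $q$ rounds, given its matrices and $G_q$. Then $I_0\le J(\x)$.

\emph{Step 3: One round.} Condition on $G_q$. This fixes $\theta$ and the prior $P$. Write $\omega=(\T_i,\z_i)_i$ for the randomness used in the round. The information density of a channel \eqref{two} with any parameter $\vartheta$ is
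\[
F_\vartheta(x,\omega)=-\ln\int e^{-U_\vartheta(x,x',\omega)}P(dx'),\qquad
U_\vartheta=\sum_i\big(\|\mathbf d_i\|^2+2\operatorname{Re}\,\z_i^\dag\mathbf d_i\big),
\]
where $\mathbf d_i=\mathbf A_i(\vartheta)\T_i(x_i-x_i')$. Let $\bar F_\vartheta(x)$ be its mean over $\omega$. Mutual information is at most the mean divergence from any fixed output law. Therefore the conditional value of $I_{q+1}$ is at most $\E\bar F_{\theta'}(\x^\circ)$.

We next remove the bar. For fixed $x$ and $\vartheta$, the function $F_\vartheta$ is $4\sqrt{nm\Lambda}$-Lipschitz in the noise. Changing the $\T_i$ to $\T_i'$ changes it by at most
\[
\sum_i\big(8m\Lambda+4\sqrt{m\Lambda}\,\|\z_i\|\big)\|\T_i-\T_i'\|_F .
\]
So its mean over the noise is $12m\Lambda\sqrt n$-Lipschitz in the matrices. A $\lambda$-Lipschitz function of independent $m\times m$ Haar unitary matrices, for the Frobenius distance, is sub-Gaussian with variance proxy $\kappa\lambda^2/m$ \cite{Meckes}. Together with Gaussian concentration, this shows that $F_\vartheta-\bar F_\vartheta$ has variance proxy $\kappa nm\Lambda^2$. As $\theta'$ takes at most $m^{2n}$ values, the sub-Gaussian maximal inequality gives
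\begin{equation}
\E\bar F_{\theta'}(\x^\circ)\le\E F_{\theta'}(\x^\circ,\omega)+\kappa n\Lambda\sqrt{m\ln m}.
\label{conc}
\end{equation}

By Jensen's inequality, $F_{\theta'}-F_\theta$ is at most the mean of $U_{\theta'}-U_\theta$ over $x'$ drawn from the posterior at $\theta$. Given the outputs and matrices, $\theta'$ is fixed, and $\x^\circ$ and $x'$ are independent posterior samples. Consider one coordinate $d$ of $\T_i(\x_i^\circ-x_i')$, with noise $z$, posterior variance $v$, and level changing from $a$ to $a'$. The conditional means of $|d|^2$ and $\operatorname{Re}\bar zd$ are $2v$ and $-\sqrt a\,v$. This coordinate contributes
\[
2v(a'-a)-2v\sqrt a\,(\sqrt{a'}-\sqrt a)=v\big[(a'-a)+(\sqrt{a'}-\sqrt a)^2\big].
\]
The same holds for the level $b$. An active time therefore contributes at most
\[
mh\alpha(1-\alpha)\Big(\frac\chi w-w\varphi\Big)+m\Lambda\eta,\qquad
\eta=(\sqrt{a'}-\sqrt a)^2+(\sqrt{b'}-\sqrt b)^2 .
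\]
Since $\chi\le\hat\chi\le\chi+1/m$, we have
\[
\frac\chi w-w\varphi\le\hat\chi-w\varphi-\frac{(w-1)^2}{\tau w}
\le\chi-(1+\tau\chi)\varphi+\frac1m-\frac{(w-1)^2}{\tau w}.
\]
Apply Lemma~\ref{Lrot} and \eqref{conc}, and average over $G_q$. This yields
\begin{equation}
I_{q+1}\le I_q-m\,\E\sum_i\ell_{i,q}+m\Lambda\,\E\sum_i\eta_{i,q}+\kappa n\Lambda\sqrt{m\ln m}.
\label{round}
\end{equation}

\emph{Step 4: Sums along a path.} Fix a time $i$ and a realization of its path. From $a'-a\le\min(h,a')$ and \eqref{speed},
\[
(\sqrt{a'}-\sqrt a)^2\le\frac{2h(a'-a)}{a'+h},\qquad(\sqrt{b'}-\sqrt b)^2\le3h\Lambda(b-b').
\]
Hence
\begin{equation}
\Lambda\sum_q\eta_{i,q}\le2h\Lambda\ln(1+1/h)+3h\Lambda^2\le\kappa/\Lambda .
\label{eta}
\end{equation}

Let $\hat s_i$ be the final value of $a_i+\alpha\tau_i$. It lies strictly between $a$ and $b$ along the whole path. Put
\[
\Gamma(a,b)=D\Big(\alpha\,\Big\|\,\frac{\hat s_i-a}{b-a}\Big),\qquad \xi=\frac{\alpha(b-\hat s_i)}{(1-\alpha)(\hat s_i-a)}.
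\]
Then $\Gamma$ starts at $D(\alpha\|\hat s_i)$ and ends at $0$. Regard an update as motion with velocity $(\alpha/w,-(1-\alpha)w)$ for a duration $h$. Differentiation and the inequality $\xi/w+w/\xi\ge2$ give
\[
-\dot\Gamma=\frac{\alpha(1-\alpha)}{b-a}\Big(w+\frac1w-\frac\xi w-\frac w\xi\Big)\le\frac{\alpha(1-\alpha)}{b-a}\,\frac{(w-1)^2}{w}.
\]
By \eqref{speed}, one update lowers $\Gamma$ by at most $\ell/(1-3h\Lambda)$. Also $\ell\le(\tau-\tau')/\tau\le\ln(\tau/\tau')$, so $\sum_q\ell_{i,q}\le\ln(2\Lambda)$. Thus
\begin{equation}
D(\alpha\|\hat s_i)\le\sum_q\ell_{i,q}+6h\Lambda\ln(2\Lambda).
\label{cost}
\end{equation}
Sum \eqref{round} over the $N$ rounds. Using \eqref{eta}, \eqref{cost} and $m/\Lambda=\Lambda^5\sqrt m=m^{11/12}$, we obtain
\begin{equation}
J(\x)\ge I_N+m\,\E\sum_iD(\alpha\|\hat s_i)-\kappa n\Delta_m .
\label{almost}
\end{equation}

\emph{Step 5: Rounding.} Let $s_i=\min(\alpha,\lceil m\hat s_i\rceil/m)$. Then $D(\alpha\|s_i)\le D(\alpha\|\hat s_i)$, and $s_i\le a_i+2/\Lambda$ for the final $a_i$. The final channel dominates the unfaded channel with SNRs $a_i$. Replacing these SNRs by $s_i$ adds at most $2nm\rho/\Lambda$ to the information, because the MMSE is at most the energy. Restoring the truncated blocks adds at most $nm\rho\ln(1+\Lambda)/\Lambda$, because $\ln(1+v)/v$ is decreasing. Finally, $\s$ is a function of $G_N$, and conditioning on $\s$ alone adds at most $\Ent(G_N)\le n(1+2N\ln m)$. Hence
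\[
I(\x;\y(\s)|\s)\le I_N+\kappa n(1+\rho)\Delta_m,
\]
and \eqref{almost} gives the theorem.
\end{proof}

For Gaussian inputs, the two theorems recover the usual large-system approximation, with the uniform error that we need. Let $C_k(\p)$ be the information of one use of \eqref{model} when the transmitters send independent $\mathcal{CN}(\mathbf 0,p_j\mathbf I_{t_j})$ symbols.

\begin{cor}\label{Cgauss}
For all $\p\ge\mathbf 0$, we have $|C_k(\p)-c_k(\p)|\le\kappa\big(1+\frac1m\sum_jt_jp_j\big)\Delta_m$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{Cgauss}]
Absorb $\gamma_k$ into the input. Theorem~\ref{Tupper} gives the upper bound. For the lower bound, write $|x_\mu|^2=v_\mu(1+\zeta_\mu)$, where $v_1\ge\dots\ge v_m$ and the $\zeta_\mu$ are independent with mean $0$ and variance $1$. Take $s$ from Theorem~\ref{Tlower} with $n=1$. By data processing, the mean divergence of the law of $\y(s)$ given $s$ from $\mathcal{CN}(\mathbf 0,\operatorname{diag}(1+v_\mu s))$ is at most $I(\x;s)\le\ln m$. Expanding this divergence gives
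\[
I(\x;\y(s)|s)\ge\E\sum_\mu\ln(1+v_\mu s)+\E\sum_\mu\frac{v_\mu s}{1+v_\mu s}\zeta_\mu-\ln m .
\]
The weights in the second sum lie in $[0,1]$ and are nonincreasing in $\mu$. By summation by parts and Doob's inequality, its mean is at least $-\E\max_\nu|\sum_{\mu\le\nu}\zeta_\mu|\ge-2\sqrt m$. Now use \eqref{ck}.
\end{proof}

For one link with $\gamma=1$, the choice $s=\alpha$ in \eqref{ck} gives $t\ln(1+pr/m)$, which is the upper bound of \cite{NB}.

\section{Tight bounds on the ergodic capacity region}\label{sec:region}
We can now state the main result.

\begin{thm}\label{Tmain}
Consider the network \eqref{model} with ordered receivers \eqref{order}. Every point of $\mathcal C$ can be brought into $\mathcal R$, and every point of $\mathcal R$ into $\mathcal C$, by decreasing its coordinates by a total of at most
\begin{equation}
\kappa L^2(1+\rho)\,m^{11/12}\ln m .
\label{gap}
\end{equation}
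The constant $\kappa$ is absolute. The second statement is achieved by Gaussian superposition coding with $L$ layers and coded time sharing.
\end{thm}

Both directions use a rounding fact. A \emph{rank function} is a nondecreasing submodular set function that vanishes on the empty set. The right side of \eqref{R1} is a rank function of $S$, since by \eqref{mono} the derivative $\partial c_k/\partial p_j$ is nonnegative and nonincreasing in $\p$.

\begin{lem}\label{Lfix}
Let $R,R'\ge0$ satisfy \eqref{R2}. Suppose that, for one $k$ and a rank function $g$, we have $\sum_{j\in S}R'_{jk}\le g(S)+\delta$ for all $S$. Then $R$ and $R'$ can be decreased so that \eqref{R2} still holds, these inequalities hold with $\delta=0$, and $R$ loses at most $\delta$ in total.
\end{lem}

\begin{proof}[Proof of Lemma \ref{Lfix}]
By Edmonds' theorem \cite{Edmonds}, the largest sum of a nonnegative vector below $(R'_{jk})_j$ that obeys the constraints $g$ is $\min_S[g(S)+\sum_{j\notin S}R'_{jk}]$. This is at least $\sum_jR'_{jk}-\delta$. Shrink layer $k$ to such a vector, and drop the parts of messages that no longer fit.
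\end{proof}

\subsection{Upper bound}
\begin{proof}[Proof of Theorem \ref{Tmain}, from $\mathcal C$ to $\mathcal R$]
Take a sequence of codes with vanishing error, and let $nR_{jk}=\Ent(W_{jk})$. We construct a power schedule and layer rates from each code. For $0\le k\le L$, put $V_j^k=(W_{jl})_{l>k}$ and $V^k=(V_j^k)_j$. Fano's inequality at receiver $k$ gives
\begin{equation}
n\sum_jR_{jk}\le A_k-B_k+o(n),
\label{fano}
\end{equation}
where $A_k=I(\x;\y_k|V^k,\mathbf H_k)$ and $B_k=I(\x;\y_k|V^{k-1},\mathbf H_k)$.

\emph{Step 1: Removing the fading.} For each $k$, apply Theorem~\ref{Tlower} to $\sqrt{\gamma_k}\,\x$, conditionally on $V^{k-1}$. Let $G$ collect the $L$ random vectors so obtained. It is generated from the messages, independently of the actual channel, and $\Ent(G)\le nL\ln m$. Let $\tilde\s^k$ be $\gamma_k$ times the $k$th vector. Conditioning on the other vectors can only lower the information, so
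\begin{equation}
B_k\ge I(\x;\y(\tilde\s^k)|V^{k-1},G)+\E\sum_i\psi_k(\tilde s_i^k)-\kappa n(1+\rho)\Delta_m .
\label{B0}
\end{equation}

Fix a value $G=g$. Let $\y^{(j)}(\s)$ be the part of $\y(\s)$ in the modes of transmitter $j$, and let
\[
f_j^k(\s)=I\big(W_j;\y^{(j)}(\s)\,\big|\,V_j^k,G=g\big).
\]
Lemma~\ref{Lcross} applies to $f_j^k$ with $t=t_j$, and $f_j^0=0$. The difference $f_j^k-f_j^{k-1}$ is a conditional information about $W_{jk}$. Therefore
\begin{equation}
f_j^k-f_j^{k-1}\ \text{ is nondecreasing in $\s$ and at most }nR_{jk}.
\label{diff}
\end{equation}

Given $g$, the transmitters may be dependent. Let $\varepsilon_g=\sum_j\Ent(W_j|g)-\Ent(W_1,\dots,W_K|g)$ be their total correlation. They are independent without conditioning, so $\E\varepsilon_G\le\Ent(G)$. For every $\s$,
\begin{equation}
\sum_jf_j^k(\s)-\varepsilon_g\le I(\x;\y(\s)|V^k,G=g)\le\sum_jf_j^k(\s).
\label{add}
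\end{equation}
The right inequality is $\mathsf h((\y^{(j)})_j|V^k)\le\sum_j\mathsf h(\y^{(j)}|V_j^k)$. The deficit in it is at most the total correlation of the pairs $(\y^{(j)},V_j^k)$, which is at most $\varepsilon_g$ by data processing.

Define
\[
\Theta_k(\s)=\sum_jf_j^{k-1}(\s)+\sum_i\psi_k(s_i),\qquad
\Theta_k^+(\s)=\sum_jf_j^{k}(\s)+\sum_i\psi_k(s_i).
\]
Conditioning on $G$ lowers $A_k$ by at most $\Ent(G)$. We then apply Theorem~\ref{Tupper} given $(V^k,G)$, with $\gamma_k\s$ equal to a minimizer of $\Theta_k^+$. Together with \eqref{fano}, \eqref{B0} and \eqref{add}, this gives
\begin{equation}
n\sum_jR_{jk}\le\E\big[\min\Theta_k^+-\min\Theta_k\big]+n\delta,\qquad
\delta=\kappa L(1+\rho)\Delta_m+o(1).
\label{key}
\end{equation}
Here and below, expectations are over $G$.

\emph{Step 2: The minimizers form a chain.} Fix $g$ again. Each $\Theta_k$ is submodular and tends to infinity at the boundary of $(0,\gamma_k)^n$. Its minimizers are stationary points and lie in $(0,u_k]^n$. By \eqref{mono} and \eqref{diff}, $\Theta_{k+1}-\Theta_k$ is nondecreasing on $(0,u_{k+1}]^n$.

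Let $\s^k$ minimize $\Theta_k$, and let $\s$ minimize $\Theta_{k+1}$. With $\wedge$ and $\vee$ denoting the coordinatewise minimum and maximum,
\[
\Theta_k(\s\wedge\s^k)\le\Theta_k(\s)+\Theta_k(\s^k)-\Theta_k(\s\vee\s^k)\le\Theta_k(\s).
\]
Hence $\s\wedge\s^k$ also minimizes $\Theta_{k+1}$. We can thus choose minimizers with
\[
\s^1\ge\s^2\ge\dots\ge\s^L\ge\s^{L+1}:=\mathbf 0 .
\]

\emph{Step 3: Powers and layer rates.} For $0\le k\le L$, let $p_{j,i}^k$ be the quantity $p_i$ of Lemma~\ref{Lcross} for the function $f_j^k$ at the point $\s^{k+1}$. Write $\p_i^k=(p_{j,i}^k)_j$. By \eqref{diff} and Lemma~\ref{Lcross}(a),
\[
\mathbf 0=\p_i^0\le\p_i^1\le\dots\le\p_i^L,\qquad \frac1n\E\sum_ip_{j,i}^L\le\rho_j .
\]
With $G$ random and $i$ uniform, this is a power schedule. Stationarity of $\Theta_k$ at $\s^k$ is equation \eqref{stat}, so
\begin{equation}
s_i^k=\sigma_k(\p_i^{k-1}),\qquad 1\le k\le L.
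\label{fixed}
\end{equation}

Put $\beta_j^k=f_j^k(\s^{k+1})-t_j\sum_i\ln(1+p_{j,i}^ks_i^{k+1})$, so that $\beta_j^0=\beta_j^L=0$. Lemma~\ref{Lcross}(b) gives
\begin{equation}
f_j^k(\s)\le\beta_j^k+t_j\sum_i\ln(1+p_{j,i}^ks_i)\qquad\text{if $\s\ge\s^{k+1}$ or $\s\le\s^{k+1}$.}
\label{tangent}
\end{equation}
Taking $\s=\mathbf 0$ shows that $\beta_j^k\ge0$. Next apply \eqref{diff}, then $\p_i^{k-1}\le\p_i^k$, and then \eqref{tangent} for $k-1$:
\[
\beta_j^k\le nR_{jk}+f_j^{k-1}(\s^{k+1})-t_j\sum_i\ln(1+p_{j,i}^{k-1}s_i^{k+1})\le nR_{jk}+\beta_j^{k-1}.
\]
Therefore the layer rates
\[
R'_{jk}=R_{jk}+\frac1n\E\big[\beta_j^{k-1}-\beta_j^k\big]
\]
are nonnegative. They satisfy \eqref{R2}, because $\sum_{l\ge k}(R'_{jl}-R_{jl})=\E\beta_j^{k-1}/n\ge0$.

\emph{Step 4: The constraints.} Fix $k$ and $S$, and let $s_i^*=\sigma_k(\p_i^{k,S})$. By \eqref{mono}, \eqref{fixed} and the monotonicity of $\sigma_k$, we have $\s^{k+1}\le\s^*\le\s^k$. For $j\in S$, bound $f_j^k(\s^*)$ by \eqref{tangent}. For $j\notin S$, use \eqref{diff} and then \eqref{tangent} for $k-1$. This gives
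\[
\min\Theta_k^+\le\Theta_k^+(\s^*)\le\sum_ic_k(\p_i^{k,S})+\sum_{j\in S}\beta_j^k+\sum_{j\notin S}\big(\beta_j^{k-1}+nR_{jk}\big).
\]
On the other hand, \eqref{fixed} gives
\[
\min\Theta_k=\sum_ic_k(\p_i^{k-1})+\sum_j\beta_j^{k-1}.
\]
Substituting both into \eqref{key}, we obtain
\[
\sum_{j\in S}R'_{jk}\le\frac1n\E\sum_i\big[c_k(\p_i^{k,S})-c_k(\p_i^{k-1})\big]+\delta .
\]
This is \eqref{R1} up to $\delta$. Applying Lemma~\ref{Lfix} once for each $k$ brings $R$ into $\mathcal R$ at a cost of at most $L\delta$. Since $\mathcal R$ is closed, the claim follows as $n\to\infty$.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem \ref{Tmain}, from $\mathcal R$ to $\mathcal C$]
Take a power schedule and rates satisfying \eqref{R1} and \eqref{R2}, and use the schedule as the time-sharing variable. Transmitter $j$ splits its messages among $L$ layers and sends the sum of $L$ independent Gaussian codewords. Layer $k$ has rate $R'_{jk}$ and variance $p_j^k-p_j^{k-1}$ per mode.

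Receiver $l$ decodes the layers $k=L,L-1,\dots,l$ in turn. At each stage it decodes layer $k$ of all transmitters jointly and treats the lower layers as noise. It thereby recovers every $W_{jk}$ with $k\ge l$. By the coding theorem for the multiple-access channel \cite{EGK}, the rates lie in $\mathcal C$ if
\[
\sum_{j\in S}R'_{jk}\le\E\big[C_l(\p^{k,S})-C_l(\p^{k-1})\big]\qquad\text{for all $S$ and all $l\le k$.}
\]
Each right side is a rank function, as for any multiple-access channel with independent inputs. By \eqref{mono}, the increments of $c_l$ are at least those of $c_k$. Corollary~\ref{Cgauss} and \eqref{R1} then show that these inequalities hold up to $\kappa(1+\rho)\Delta_m$. Apply Lemma~\ref{Lfix} once for each pair $l\le k$.
\end{proof}

Theorem~\ref{Tmain} only decreases rates, so it also holds when some messages are absent. The following case is that of independent links sharing one fiber.

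\begin{cor}\label{CIC}
Consider $K=L$ links with $\gamma_k=1$ and $m>r_1\ge\dots\ge r_K$, where receiver $j$ requests one message, of rate $R_j$, from transmitter $j$. Up to the total error \eqref{gap}, the capacity region consists of the rates
\[
R_j\le\sum_{k\ge j}R'_{jk},\qquad j=1,\dots,K,
\]
where $R'$ satisfies \eqref{R1} for a power schedule with $p_j^k=0$ for $k<j$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{CIC}]
Set $R_{jk}=0$ for $k\ne j$ in \eqref{R2}. The layers $k<j$ of transmitter $j$ are then not needed. Deleting them replaces $p_j^k$ by $(p_j^k-p_j^{j-1})^+$. This preserves the constraints on the other layers, since every $\partial c_k/\partial p_j$ is nonincreasing in $\p$.
\end{proof}

The result also carries over to wireless networks.

\begin{cor}\label{CRay}
Replace the matrices in \eqref{model} by matrices with independent $\mathcal{CN}(0,1/N)$ entries, $N\ge2$. Assume that $\sum_jt_j\le N$, $\sum_jt_j\rho_j\le N\rho$ and $r_1\le N$, and that $r_k$ and $\gamma_kr_k$ are nonincreasing. Then Theorem~\ref{Tmain} holds with total error $\kappa L^2(1+\rho)N^{33/34}\ln N$, when \eqref{ck} is taken over $s>0$ with
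\[
\psi_k(s)=r_k\Big(\frac{s}{u_k}-1-\ln\frac{s}{u_k}\Big),\qquad u_k=\frac{\gamma_kr_k}{N}.
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{CRay}]
Let $m=2\lceil N^{18/17}\rceil$, and pad the input with zeros to length $m$. An $r\times m$ standard Gaussian matrix is $\mathbf G=(\mathbf G\mathbf G^\dag)^{1/2}\mathbf H$, where $\mathbf H$ is distributed as $r$ rows of a Haar matrix. So the Rayleigh channel is the Jacobi channel with input $\sqrt{m/N}\,\x$, except that its $r$ unit SNRs are replaced by the eigenvalues $\lambda_\mu$ of $\mathbf G\mathbf G^\dag/m$.

Lemma~\ref{Lcross} with $t=1$ gives $0\le s_i\partial_if\le1$. For any input, the two mutual informations therefore differ, per channel use, by at most
\[
\E\sum_\mu|\ln\lambda_\mu|\le\Big(r\,\E\sum_\mu(\lambda_\mu+\lambda_\mu^{-1}-2)\Big)^{1/2}=\Big(\frac{r^3}{m-r}\Big)^{1/2}\le N^{33/34}.
\]
Here we used $\E\tr(\mathbf G\mathbf G^\dag)^{-1}=r/(m-r)$. On $(0,u_k]$, the rescaled penalty $mD\big(r_k/m\,\|\,sN/(\gamma_km)\big)$ differs from the new $\psi_k(s)$ by at most $r_k^2/(m-r_k)$. Thus Theorems~\ref{Tupper} and~\ref{Tlower} on this range, and Corollary~\ref{Cgauss}, hold with $\Delta_m$ replaced by $N^{33/34}\ln N$.

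Finally, $-s\psi_k'(s)=r_k(1-s/u_k)$, so \eqref{mono} holds and all minimizers lie in this range. The proof of Theorem~\ref{Tmain} now applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:conc}
We determined the ergodic capacity region of a lossless, strongly coupled fiber shared by any number of transmitters and a fixed number of ordered receivers, to first order in the number of modes and at every fixed SNR. In this regime no code improves on layered Gaussian signaling, and the converse reads the layer powers and rates from the MMSE of the given code. The error term is not optimized and is not numerically useful for a small number of modes. We do not claim exact optimality at finite $m$. Unordered receivers, and fading that stays constant over several symbols, are not covered.

\end{document}
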